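\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\def\a{{\mathbf{a}}} \def\b{{\mathbf{b}}} \def\c{{\mathbf{c}}} \def\e{{\mathbf{e}}}
\def\g{{\mathbf{g}}} \def\m{{\mathbf{m}}} \def\p{{\mathbf{p}}} \def\s{{\mathbf{s}}}
\def\u{{\mathbf{u}}} \def\v{{\mathbf{v}}} \def\w{{\mathbf{w}}} \def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}} \def\z{{\mathbf{z}}}
\def\A{{\mathbf{A}}} \def\B{{\mathbf{B}}} \def\I{{\mathbf{I}}} \def\J{{\mathbf{J}}}
\def\Q{{\mathbf{Q}}} \def\U{{\mathbf{U}}} \def\X{{\mathbf{X}}} \def\Y{{\mathbf{Y}}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bP}{\boldsymbol{\Pi}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\mC}{\mathcal{C}} \newcommand{\mF}{\mathcal{F}} \newcommand{\mG}{\mathcal{G}}
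\newcommand{\mI}{\mathcal{I}} \newcommand{\mP}{\mathcal{P}} \newcommand{\mV}{\mathcal{V}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}} \newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist} \DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank} \DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag} \DeclareMathOperator*{\argmin}{argmin}

\title{The Price of a Decomposition in\\ Conditional Gradient Methods for Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider minimizing a smooth convex function with quadratic growth and condition number $\kappa$ over a polytope defined by linear equations and sign constraints. Garber's recent decomposition-invariant method needs $O((d^*+1)\kappa D^2\log(1/\epsilon))$ linear optimization calls, where $d^*$ is the dimension of the optimal face and $D$ is the normalized Euclidean diameter. Classical methods send only gradients to the oracle and keep a convex decomposition of the iterate. Without strict complementarity, their known explicit bounds contain the ambient dimension. We ask how much this classical format really costs.

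We show that it does not cost the ambient dimension: already the unmodified away-step method has a linear rate that depends only on $d^*$, $\kappa$ and $D$. We then give a method of the classical format that needs
\[
\widetilde O\Big((d^*+1)\,\kappa\,\min\{D_1^2,\;HD^2\}\,\log\frac1\epsilon\Big)
\]
calls. Here $D_1$ is the $\ell_1$ diameter, and $H\le D^2$ is the largest number of sign constraints that are tight at one vertex and not at another. Finally, we construct instances on which every deterministic method of this format needs $\Omega((d^*+1)\kappa\max\{D_1^2,HD^2\})$ calls. Thus, up to logarithms, the worst-case price of a decomposition is that the $\ell_1$ diameter replaces the Euclidean one, and decomposition-invariant methods can be polynomially faster than all such methods.
\end{abstract}

\section{Introduction}
We study the number of linear optimization calls needed to solve
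\begin{align}\label{eq:prob}
\min_{\x\in\mP}f(\x),\qquad
\mP=\{\x\in\reals^n~|~\A\x=\b,\ \x(i)\ge0\ \forall i\in\mI\},
\end{align}
where $f:\reals^n\to\reals$ is convex and $\beta$-smooth, $\mI\subseteq[n]$, and $\mP$ is bounded and has more than one point.

Our setting and notation follow Garber \cite{garber2026}. The vertex set is $\mV$, and the scale is chosen so that the smallest positive value of $\v(i)$, over $\v\in\mV$ and $i\in\mI$, is one. For $\x\in\mP$ let $\mI(\x)=\{i\in\mI~|~\x(i)>0\}$, and let $\mF(\x)$ be the smallest face containing $\x$. The optimal set is $\mX^*$ and the optimal value is $f^*$. The smallest face containing $\mX^*$ is $\mF^*$, and $d^*=\dim\mF^*$. The norm $\|\cdot\|$ is Euclidean and $D$ is the corresponding diameter of $\mP$. We assume quadratic growth,
\begin{align}\label{eq:qg}
\forall\x\in\mP:\qquad \frac{\alpha}{2}\dist(\x,\mX^*)^2\le f(\x)-f^*,
\end{align}
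with $\alpha>0$, and we put $\kappa=\max\{1,\beta/\alpha\}$.

Three further measures of the size of $\mP$ will appear. Let $\m_\x$ be the indicator vector of $\mI\setminus\mI(\x)$, so that $\ip{\m_\x,\v}$ is the \emph{opening mass} of \cite{garber2026}. Define
\[
H=\max_{\u,\v\in\mV}|\mI(\v)\setminus\mI(\u)|,\qquad
M=\max_{\u,\v\in\mV}\ip{\m_\u,\v},\qquad
D_1=\max_{\u,\v\in\mV}\|\u-\v\|_1 .
\]
If $\u\ne\v$ are vertices then $\mI(\v)\not\subseteq\mI(\u)$, and hence $\|\u-\v\|\ge1$. The normalization and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:sizes}
1\le H\le M\le\min\{D^2,D_1\},\qquad M^2\le HD^2 .
\end{align}
Also $D\le D_1$, and $D_1\le D^2$ if the vertices are integral. For the unit flow polytope of an acyclic graph whose paths have at most $k$ arcs, all of $H,M,D_1,D^2$ are at most $2k$, however large the graph is.

Following \cite[Definition 1]{garber2020}, we call a method \emph{Frank-Wolfe-type} if each call to the linear optimization oracle is made with the gradient at the current iterate, and each iterate is a convex combination of the initial point and the earlier answers. This class contains the usual decomposition-based methods: the away-step method \cite{guelat1986}, its pairwise and fully corrective relatives, and the method of Garber and Hazan \cite{garber2016hazan}. The analyses in \cite{garber2016hazan,lacoste2015} give $O(n\kappa D^2\log(1/\epsilon))$ calls for Problem \eqref{eq:prob}. Under strict complementarity, which we do not assume, $n$ can be replaced by $d^*$ after a burn-in phase \cite{garber2020}. The away-step rate can also be expressed through a facial distance localized at $\mF^*$ \cite{pena2019,wirth2024}. The explicit estimate of Chakrabarti, Farina and Kroer \cite{chakrabarti2023} for this distance involves the number of coordinates that vanish on $\mF^*$, which is close to $n$ for sparse solutions.

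Decomposition-invariant methods leave this class, since they use the support of the iterate to modify the linear objective. Garber and Meshi \cite{garber2016meshi}, and then Bashiri and Zhang \cite{bashiri2017}, removed the factor $n$ in this way for 2-level polytopes. Garber \cite{garber2026} obtained $O((d^*+1)\kappa D^2\log(1/\epsilon))$ calls for every polytope in \eqref{eq:prob} by penalizing the opening mass. Cutting-plane schemes with arbitrary linear objectives also converge linearly, with a polynomial dependence on $n$ \cite{halbey2026}.

Section 2.1 of \cite{garber2026} exhibits a decomposition for which the key inequality behind these rates loses a factor $\sqrt n$. It is presented there as an obstacle to existing analyses, and explicitly not as a lower bound. This leaves two questions:
\begin{enumerate}
\item Must a Frank-Wolfe-type method pay for the ambient dimension on Problem \eqref{eq:prob}?
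\item If it need not, does decomposition invariance help at all, and by how much?
\end{enumerate}

We answer both. Our contributions, summarized in Table \ref{table:res}, are as follows.
\begin{enumerate}
\item We prove a mass transfer lemma for \emph{every} decomposition. It loses only a factor $M$ against the decomposition-invariant one, and this loss is sharp. As a result, the standard away-step method has a linear rate with no dependence on $n$ beyond $d^*$, $\kappa$ and $D$.
\item We give a Frank-Wolfe-type method whose complexity is that of \cite{garber2026} with $\min\{D_1^2,HD^2\}$ in place of $D^2$, up to logarithms. It is a corrective method which rewards decompositions that are spread in many directions.
\item We prove a matching lower bound for deterministic Frank-Wolfe-type methods. As far as we know, this is the first separation between the two families on Problem \eqref{eq:prob}. For example, there are instances with $d^*=0$ and $\kappa=3$ on which these methods need $\Omega(n)$ calls, while the method of \cite{garber2026} needs $O(n^{2/3}\log n)$.
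\end{enumerate}

\begin{table}[t]
\centering\small\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}\hline
reference & FW-type & parameter-free & \#linear optimization calls\\ \hline
\cite{lacoste2015} & yes & yes & $O(n\kappa D^2\log\frac1\epsilon)$\\ \hline
\cite{garber2026} & no & yes & $O((d^*+1)\kappa D^2\log\frac1\epsilon)$\\ \hline
Theorem \ref{thm:afw} & yes & yes & $O((d^*+1)\kappa M^2D^2\log\frac1\epsilon)$\\ \hline
Theorem \ref{thm:main} & yes & no & $\widetilde O((d^*+1)\kappa\min\{D_1^2,HD^2\}\log\frac1\epsilon)$\\ \hline
Theorem \ref{thm:lower} & all deterministic & --- & $\Omega((d^*+1)\kappa\max\{D_1^2,HD^2\})$\\ \hline
\end{tabular}
\caption{Bounds for Problem \eqref{eq:prob} without complementarity assumptions. $\widetilde O$ hides at most two logarithms of the displayed expression. The last row concerns the instances of Section \ref{sec:lower}, at an inverse polynomial accuracy.}\label{table:res}
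\end{table}

Section \ref{sec:prelim} contains the mass transfer lemmas, and Section \ref{sec:afw} applies them to the away-step method. The new method is in Section \ref{sec:main}. The lower bound, and the range of parameters that it covers, are in Section \ref{sec:lower}. Throughout, $C,C_0,C_1$ are universal constants, and $C$ may change from line to line.

\section{Technical Preliminaries}\label{sec:prelim}
The first two lemmas are known, and we include their short proofs. The first is the exchange argument of Garber and Hazan \cite[Lemma 5.3]{garber2016hazan}. The second is a form of the mass transfer lemma of \cite{garber2016meshi,bashiri2017,garber2026}.

\begin{lemma}[exchange]\label{lem:exchange}
Let $\x=\sum_i\theta_i\v_i$ be a convex combination of vertices and let $\y\in\mP\setminus\{\x\}$. There are $\delta_i\in[0,\theta_i]$ with sum $\Delta>0$, and $\u\in\mF(\y)$, such that
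\begin{align}\label{eq:exchange}
\y=\sum_i(\theta_i-\delta_i)\v_i+\Delta\u,
\end{align}
and $\v_i\notin\mF(\u)$ whenever $\delta_i>0$.
\end{lemma}
\begin{proof}
The representations \eqref{eq:exchange} with $\u\in\mP$ form a compact set, which contains $\delta=\theta$, $\u=\y$. Take one with minimal $\Delta$. Since $\x\neq\y$ we have $\Delta>0$, and so $\u\in\mF(\y)$. Suppose $\delta_i>0$ and $\v_i\in\mF(\u)$. For small $\eta>0$ we can write $\u=\eta\v_i+(1-\eta)\u'$ with $\u'\in\mP$. Replacing $(\delta_i,\u)$ by $(\delta_i-\eta\Delta,\u')$ contradicts minimality.
\end{proof}

\begin{lemma}[mass transfer for some decomposition]\label{lem:some}
Let $\x\in\mP$ and $\y\in\mF^*$. Then $\x-\y=\Delta(\p-\u)$ for some $\p\in\mF(\x)$, $\u\in\mF(\y)$ and $0\le\Delta\le\sqrt{d^*+1}\,\|\x-\y\|$.
\end{lemma}
\begin{proof}
Assume $\x\ne\y$. Write $\y$ as a convex combination of at most $d^*+1$ vertices $\v_i$ of $\mF(\y)$. Lemma \ref{lem:exchange}, with the roles of $\x$ and $\y$ exchanged, gives $\x-\y=\Delta\p-\sum_i\delta_i\v_i$, where $\p\in\mF(\x)$ and $\v_i\notin\mF(\p)$ if $\delta_i>0$. On the coordinates in $\mI\setminus\mI(\p)$, the vector $\y-\x$ equals $\sum_i\delta_i\v_i$. On these coordinates the $i$th summand is nonnegative and has norm at least $\delta_i$. Hence $\|\x-\y\|^2\ge\sum_i\delta_i^2\ge\Delta^2/(d^*+1)$. Take $\u=\sum_i\delta_i\v_i/\Delta$.
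\end{proof}

Lemma \ref{lem:some} shows that feasible directions at $\mF^*$ cannot be spread evenly over many coordinates:
\begin{align}\label{eq:Gamma1}
\Gamma_1:=\sup\left\{\frac{\|\x-\y\|_1}{\|\x-\y\|}~\middle|~\x\in\mP,\ \y\in\mF^*,\ \x\ne\y\right\}\le\sqrt{d^*+1}\,D_1 .
\end{align}

We now pass to a prescribed decomposition. A vertex outside a face has opening mass at least one relative to that face, and this linear inequality survives averaging. By Lemma \ref{lem:some}, a point with such an opening mass cannot be close to the face.

\begin{lemma}[mass transfer for every decomposition]\label{lem:every}
Let $\x=\sum_i\theta_i\v_i$ be any convex combination of vertices and let $\y\in\mF^*$. Then \eqref{eq:exchange} holds for some $\u\in\mP$ and $\delta_i\in[0,\theta_i]$ whose sum satisfies
\[
\Delta\le\min\big\{\sqrt{d^*+1}\,M,\ \Gamma_1\big\}\,\|\x-\y\|.
\]
\end{lemma}
\begin{proof}
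Assume $\x\ne\y$, take $\delta$ and $\u$ from Lemma \ref{lem:exchange}, and put $\w=\sum_i\delta_i\v_i/\Delta$. Then $\u\in\mF^*$ and $\x-\y=\Delta(\w-\u)$. Every $\v_i$ with $\delta_i>0$ lies outside $\mF(\u)$, so $\ip{\m_\u,\v_i}\ge1$. Therefore
\[
1\le\ip{\m_\u,\w-\u}\le\|\w-\u\|_1\le\Gamma_1\|\w-\u\|.
\]
Next, Lemma \ref{lem:some} for the pair $\w,\u$ gives $\w-\u=\Delta'(\p-\u')$ with $\u'\in\mF(\u)$. We have $\ip{\m_\u,\u'}=0$. We also have $\ip{\m_\u,\p}\le M$, because $\m_\u\le\m_\v$ for every vertex $\v$ of $\mF(\u)$. Thus
\[
1\le\ip{\m_\u,\w-\u}\le\Delta'M\le\sqrt{d^*+1}\,M\,\|\w-\u\|.
\]
Multiplying the two displays by $\Delta$ proves the lemma.
\end{proof}

\begin{remark}\label{rem:facial}
The proofs apply to any proper face $\mG$ in place of $\mF^*$. They give the facial distance estimate
\[
\dist\big(\mG,\conv(\mV\setminus\mG)\big)\ge\frac{1}{M\sqrt{\dim\mG+1}}\ge\frac{1}{D^2\sqrt{\dim\mG+1}} .
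\]
The factor $M$ is needed even for flow polytopes. Join a source to a sink by $k$ consecutive bundles of $k+1$ parallel arcs, and also by one direct arc $\u'$. Then $M=k$ and $D^2=2k$. Fix a path $\u$ through the bundles. The average of the $k^2$ paths that differ from $\u$ in one bundle is at distance $\sqrt2/k$ from the point $(1-1/k)\u+\u'/k$ of the edge $[\u,\u']$.
\end{remark}

\section{The Standard Away-Step Method}\label{sec:afw}
Recall the away-step method \cite{guelat1986,lacoste2015}. It starts at a vertex and stores a decomposition of $\x_t$. Let $\nabla_t=\nabla f(\x_t)$. It finds a minimizer $\v_+$ of $\ip{\cdot,\nabla_t}$ over $\mV$, and a maximizer $\v_-$ over the vertices in the decomposition. Of the directions $\v_+-\x_t$ and $\x_t-\v_-$ it takes the one with the smaller inner product with $\nabla_t$. The step-size is set by exact line-search, subject to keeping the weights nonnegative. An away step that removes $\v_-$ from the decomposition is a \emph{drop step}.

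\begin{theorem}\label{thm:afw}
The errors $h_t=f(\x_t)-f^*$ of the away-step method satisfy
\[
\forall t\ge1:\qquad h_t\le h_1\exp\left(-\frac{t-1}{32(d^*+1)\kappa M^2D^2}\right).
\]
\end{theorem}
\begin{proof}
We insert Lemma \ref{lem:every} into the argument of \cite{lacoste2015}. Assume $h_t>0$. Let $\x^*$ be the optimal point nearest to $\x_t$, and let $G=\ip{\v_--\v_+,\nabla_t}$. Apply the lemma to the stored decomposition and $\x^*$. By convexity and \eqref{eq:qg},
\[
h_t\le\ip{\x_t-\x^*,\nabla_t}=\sum_i\delta_i\ip{\v_i-\u,\nabla_t}
\le GM\sqrt{2(d^*+1)h_t/\alpha}.
\]
The chosen direction has norm at most $D$, and its inner product with $\nabla_t$ is $-\varrho$ for some $\varrho\ge\max\{G/2,h_t\}$. Unless the step is a drop step, the line-search does at least as well as every step-size in $[0,1]$. Smoothness then gives
\[
h_t-h_{t+1}\ge\min\Big\{\frac\varrho2,\frac{\varrho^2}{2\beta D^2}\Big\}
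\ge\frac{h_t}{16(d^*+1)\kappa M^2D^2}.
\]
A drop step removes a vertex and does not increase $f$. Any other step adds at most one vertex. Hence at least half of the first $t-1$ steps are not drop steps.
\end{proof}

\begin{remark}
Theorem \ref{thm:afw} is consistent with two earlier examples. The obstacle in \cite[Section 2.1]{garber2026} is set in the cube, where $\sqrt n$ is also the order of the diameter. The $\Omega(n)$ bound of \cite[Theorem 2]{garber2020} concerns $\frac12\|\x\|^2$ on $\{\x\ge0~|~\sum_i\x(i)\le1\}$. Writing this set as in \eqref{eq:prob} adds a slack coordinate, after which the best constant in \eqref{eq:qg} is $1/(n+1)$.
\end{remark}

\section{A Nearly Optimal Frank-Wolfe-type Algorithm}\label{sec:main}
The proof of Theorem \ref{thm:afw} pays $M^2$ for a poor decomposition, and then $D^2$ for the length of a step. We avoid the second payment. When a new vertex receives weight, we adjust the old weights so that the iterate hardly moves. Progress is then measured by a volume-like function of the decomposition, together with $f$.

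Given points $\a_1,\dots,\a_t\in\reals^n$, let $\z_j=(\a_j,1)\in\reals^{n+1}$ and $\J=\diag(1,\dots,1,0)$. The \emph{spread} of a probability vector $\lambda\in\reals^t$ is
\begin{align}\label{eq:spread}
R(\lambda)=\min_{\Q\succ0}\Big\{\sum_{j}\lambda_j\sqrt{\z_j^\top\Q\z_j}+\frac12\tr(\J\Q)-\frac12\log\det\Q\Big\}-\frac n2-1 .
\end{align}
Since $\J+\z_j\z_j^\top\succ0$, the first two terms grow at least as a multiple of $\sqrt{\tr\Q}$, so the minimum is attained. As a minimum of affine functions, $R$ is concave and upper semicontinuous. A minimizer $\Q$ satisfies the first-order condition
\begin{align}\label{eq:lewis}
\Q^{-1}=\J+\sum_j\frac{\lambda_j}{\ell_j}\z_j\z_j^\top,\qquad \ell_j:=\sqrt{\z_j^\top\Q\z_j}>0 .
\end{align}
This is a regularized form of Lewis's $\ell_1$ position \cite{lewis1978}. The use of a log-determinant to count oracle calls is borrowed from cutting-plane methods \cite{tarasov1988,vaidya1996}.

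We fix such a $\Q$ and write $\y_j=\Q^{1/2}\z_j/\ell_j$, $\omega_j=\lambda_j\ell_j$ and $\widetilde\J=\Q^{1/2}\J\Q^{1/2}$. The $\y_j$ are unit vectors, and \eqref{eq:lewis} reads
\begin{align}\label{eq:isotropy}
\widetilde\J+\sum_j\omega_j\y_j\y_j^\top=\I .
\end{align}
We also put
\[
\nu=\sum_j\frac{\lambda_j}{\ell_j},\qquad
\bar\a=\frac1\nu\sum_j\frac{\lambda_j}{\ell_j}\a_j,\qquad
\bS=\sum_j\frac{\lambda_j}{\ell_j}(\a_j-\bar\a)(\a_j-\bar\a)^\top .
\]

\begin{lemma}[properties of the spread]\label{lem:spread}
If $t=1$ then $R(\lambda)=0$. For every $t$,
\begin{align}\label{eq:props}
\ell_j^2\ge(\a_j-\bar\a)^\top(\I+\bS)^{-1}(\a_j-\bar\a),\qquad
\sum_j\omega_j\le t,\qquad
R(\lambda)\le\log\det(\I+\bS).
\end{align}
Moreover, let $\lambda'$ be a probability vector on the same list of points or on a longer one. For an added point put $\lambda_j=0$, and define $\ell_j,\y_j$ using the same $\Q$. Then
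\begin{align}\label{eq:lowerR}
R(\lambda')\ge R(\lambda)+\log\det\Big(\I+\sum_j(\lambda'_j-\lambda_j)\ell_j\y_j\y_j^\top\Big).
\end{align}
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:lewis} says that $\Q^{-1}=\U\diag(\I+\bS,\nu)\U^\top$, where $\U=\left(\begin{smallmatrix}\I&\bar\a\\0&1\end{smallmatrix}\right)$. Hence
\[
\ell_j^2=\frac1\nu+(\a_j-\bar\a)^\top(\I+\bS)^{-1}(\a_j-\bar\a),
\]
which gives the first inequality. It also gives $1/\ell_j\le\sqrt\nu$, so $\nu\le\sqrt\nu$ and $\nu\le1$. Multiplying the display by $\lambda_j/\ell_j$ and summing yields
\[
\omega:=\sum_j\omega_j=1+\tr\big(\bS(\I+\bS)^{-1}\big)\le1+\rank\bS\le t .
\]
By \eqref{eq:isotropy}, $\tr(\J\Q)=\tr\widetilde\J=n+1-\omega$. Substituting in \eqref{eq:spread},
\[
R(\lambda)=\tfrac12(\omega-1)+\tfrac12\log\det(\I+\bS)+\tfrac12\log\nu .
\]
The third inequality follows since $\mu/(1+\mu)\le\log(1+\mu)$ for $\mu\ge0$. If $t=1$ then $\bS=0$ and $\ell_1^2=1/\nu=\ell_1$, so $\nu=1$ and $R=0$.

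By \eqref{eq:isotropy}, the matrix in \eqref{eq:lowerR} is $\X=\widetilde\J+\sum_j\lambda'_j\ell_j\y_j\y_j^\top\succ0$. Write an arbitrary $\Q'\succ0$ as $\Q^{1/2}\Y^2\Q^{1/2}$ with $\Y\succ0$. Then $(\z_j^\top\Q'\z_j)^{1/2}=\ell_j\|\Y\y_j\|\ge\ell_j\y_j^\top\Y\y_j$. Also $\frac12\tr(\J\Q')\ge\tr(\widetilde\J\Y)-\frac12\tr\widetilde\J$, because $(\Y-\I)^2\succeq0$. So the expression in braces in \eqref{eq:spread}, evaluated at $(\lambda',\Q')$, is at least
\begin{align*}
\tr(\X\Y)-\log\det\Y-\tfrac12\tr\widetilde\J-\tfrac12\log\det\Q
\ \ge\ n+1+\log\det\X-\tfrac12\tr\widetilde\J-\tfrac12\log\det\Q .
\end{align*}
As $n+1=\omega+\tr\widetilde\J$, the right side equals the value at $(\lambda,\Q)$ plus $\log\det\X$.
\end{proof}

\subsection{The algorithm and its guarantee}
Algorithm \ref{alg:spread} works in epochs. An epoch starts from a decomposition of a point $\bar\x$ and a bound $\rho$ on its error. As in \cite{garber2016hazan}, only a mass $\Delta$ of the decomposition may be moved. This mass is distributed over $\bar\x$ and the vertices found during the epoch, so as to minimize $f$ minus a small multiple of the spread.

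\begin{algorithm}[t]
\caption{Corrective Frank-Wolfe with a Spread Reward}\label{alg:spread}
\begin{algorithmic}
\STATE input: $\x_0\in\mP$, $\beta$, $D$, epoch length $T$
\STATE $\bar\x\gets\argmin_{\v\in\mV}\ip{\v,\nabla f(\x_0)}$, \quad $\rho\gets\beta D^2/2$
\FOR{each epoch}
\STATE let $\bar\x=\sum_i\theta_i\v_i$ be the stored decomposition
\STATE $\tau\gets\rho/(2T)$, \quad $\sigma\gets\sqrt{\tau/\beta}$, \quad $\Delta\gets\min\{1,2T\sigma\}$, \quad $\w_1\gets\bar\x$
\STATE $\mC\gets\{\sum_i\theta_i'\v_i~|~0\le\theta'\le\theta,\ \sum_i\theta'_i=1-\Delta\}$
\FOR{$t=1,\dots,T$}
\STATE let $R$ be the spread for the points $\a_j=\Delta\w_j/\sigma$, $j\le t$
\STATE find $\c\in\mC$ and a probability vector $\lambda\in\reals^t$ that minimize
\[\textstyle\Psi(\c,\lambda)=f\big(\c+\Delta\sum_j\lambda_j\w_j\big)-\tau R(\lambda)\]
\STATE $\x_t\gets\c+\Delta\sum_j\lambda_j\w_j$, \quad $\nabla_t\gets\nabla f(\x_t)$
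\STATE $\w_{t+1}\gets\argmin_{\v\in\mV}\ip{\v,\nabla_t}$, \quad $G_t\gets\Delta\ip{\sum_j\lambda_j\w_j-\w_{t+1},\nabla_t}$
\STATE \textbf{if} $G_t\le\rho/2$ \textbf{then} leave the inner loop
\ENDFOR
\STATE $\bar\x\gets$ the last $\x_t$, with the induced decomposition; \quad $\rho\gets\frac{199}{200}\rho$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The algorithm is Frank-Wolfe-type, and it makes no use of the representation of $\mP$. Its correction step is a convex program over known points. As with the fully corrective method, we assume that this program is solved exactly, and we count only calls to the linear optimization oracle.

\begin{theorem}\label{thm:main}
Let $\epsilon>0$ and $\Lambda=1+\log\max\{1,\beta D^2/\epsilon\}$. Put $K_1=(d^*+1)\kappa D_1^2$ and $K_H=(d^*+1)\kappa HD^2$. There is a universal constant $C$ such that, if
\[
T\ge C\min\big\{K_1\log(2K_1),\ K_H\log^2(2K_H\Lambda)\big\},
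\]
then $f(\bar\x)-f^*\le\epsilon$ after $\lceil200\Lambda\rceil$ epochs of Algorithm \ref{alg:spread}. The number of linear optimization calls is at most $N:=1+\lceil200\Lambda\rceil T$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:main}}
Lemma \ref{lem:progress} shows that each oracle call lowers the minimum of $\Psi$ by a fixed amount, independently of the polytope. Lemma \ref{lem:small} shows that the spread is small near an optimal point. Most of the decrease must therefore come from $f$. In both lemmas we fix an epoch, and $\Psi_t$ denotes the minimum of $\Psi$ on iteration $t$.

\begin{lemma}[progress per call]\label{lem:progress}
If $t<T$ and $G_t>\rho/2$, then $\Psi_{t+1}\le\Psi_t-\tau/18$.
\end{lemma}
\begin{proof}
Let $(\c,\lambda)$ be the minimizer on iteration $t$, and put $\chi_j=\Delta\ip{\w_j,\nabla_t}-\tau\ell_j$. By \eqref{eq:lowerR}, moving a small weight $\eta$ from $\w_i$ to $\w_j$ increases $\Psi$ by at most $\eta(\chi_j-\chi_i)+O(\eta^2)$. Hence $\chi_j$ has a common value $\chi$ on the support of $\lambda$. Averaging over $\lambda$ and using \eqref{eq:props},
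\begin{align}\label{eq:newgood}
\Delta\ip{\w_{t+1},\nabla_t}-\chi=-G_t+\tau\sum_j\omega_j\le-\frac\rho2+\tau T=0 .
\end{align}

Write $\ell=\ell_{t+1}$, $\y=\y_{t+1}$, and $b_j=\ip{\y_j,\y}\in[-1,1]$ for $j\le t$. Applying \eqref{eq:lewis} to the vector $\Q^{1/2}\y$ gives
\[
\frac{\z_{t+1}}{\ell}-\sum_{j\le t}\lambda_jb_j\z_j=\J\Q^{1/2}\y .
\]
The right side has last coordinate zero, so $\sum_j\lambda_jb_j=1/\ell$. Its squared norm is $\y^\top\widetilde\J\y\le1$. Let $\eta=1/9$ and define
\[
\lambda'_j=\lambda_j(1-\eta b_j)\quad(j\le t),\qquad\lambda'_{t+1}=\eta/\ell .
\]
Then $\lambda'$ is a probability vector, and $\x'=\c+\Delta\sum_j\lambda'_j\w_j$ satisfies $\|\x'-\x_t\|\le\eta\sigma$.

Let $\B=\sum_{j\le t}\omega_jb_j\y_j\y_j^\top$. By \eqref{eq:newgood},
\[
\ip{\x'-\x_t,\nabla_t}
=\frac\eta\ell\Delta\ip{\w_{t+1},\nabla_t}-\eta\sum_{j\le t}\lambda_jb_j(\chi+\tau\ell_j)
\le-\eta\tau\tr\B .
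\]
Since $\beta\sigma^2=\tau$, smoothness gives
\begin{align}\label{eq:fchange}
f(\x')\le f(\x_t)-\eta\tau\tr\B+\tau\eta^2/2 .
\end{align}

To estimate the spread, use $2b_ib_j\le b_i^2+b_j^2$ and then \eqref{eq:isotropy} twice:
\[
\|\B\|_F^2=\sum_{i,j}\omega_i\omega_jb_ib_j\ip{\y_i,\y_j}^2
\le\sum_i\omega_ib_i^2\sum_j\omega_j\ip{\y_i,\y_j}^2\le1 .
\]
Thus $\|\y\y^\top-\B\|_F\le2$. By \eqref{eq:lowerR}, and since $\log(1+\mu)\ge\mu-\mu^2$ for $|\mu|\le1/2$,
\begin{align}\label{eq:Rchange}
R(\lambda')-R(\lambda)\ge\log\det\big(\I+\eta(\y\y^\top-\B)\big)\ge\eta(1-\tr\B)-4\eta^2 .
\end{align}
The terms with $\tr\B$ cancel when \eqref{eq:fchange} and \eqref{eq:Rchange} are combined. We get
$\Psi_{t+1}\le\Psi(\c,\lambda')\le\Psi_t-\tau(\eta-\frac92\eta^2)=\Psi_t-\tau/18$.
\end{proof}

For the second lemma, recall $\Gamma_1$ from \eqref{eq:Gamma1} and define
\[
\Gamma_H^2=(d^*+1)HD^2\log\big(2D(N+d^*)\big),\qquad \Gamma=\min\{\Gamma_1,\Gamma_H\}\ge1 .
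\]

\begin{lemma}[the spread is small near the optimum]\label{lem:small}
Consider an iteration in one of the first $\lceil200\Lambda\rceil$ epochs. Let $\lambda$ be its weight vector and let $r=\dist(\x_t,\mX^*)$. Then
\[
R(\lambda)\le\frac{T}{100}+C_0\Gamma^2\log(2TD)+C_0\Gamma\,\frac r\sigma\sqrt{\log(2T)} .
\]
\end{lemma}
\begin{proof}
Let $\x^*$ be the optimal point nearest to $\x_t$. Let $\mG$ be the smallest face that contains $\x^*$ and the at most $N$ vertices found so far. We use the standard bound $\E\max_{i\le m}X_i^2\le Cv\log(2m)$ for centered Gaussian variables of variance at most $v$.

We first produce feasible directions from $\bS$. For $\bz\in\reals^n$ put $\varepsilon_j=\ip{\a_j-\bar\a,\bz}/\ell_j$ and $Z=\max_j|\varepsilon_j|$. Then
\begin{align}\label{eq:perturb}
\sum_j\lambda_j\varepsilon_j=0,\qquad\sum_j\lambda_j\varepsilon_j\a_j=\bS\bz .
\end{align}
If $Z>0$, the weights $\lambda_j(1\pm\varepsilon_j/Z)$ form probability vectors, so $\x_t\pm\sigma\bS\bz/Z\in\mG$. Consequently both vectors
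\[
\p_\pm=\frac Z\sigma(\x_t-\x^*)\pm\bS\bz
\]
are nonnegative multiples of vectors in $\mG-\x^*$. This also holds if $Z=0$, when both vanish.

Fix $\mu>0$. Let $\bP$ be the orthogonal projection onto the eigenspaces of $\bS$ with eigenvalue above $\mu$, and let $k=k(\mu)$ be its rank. Take a standard Gaussian vector $\g\in\reals^n$ and set $\bz=\bS^\dagger\bP\g$, where $\dagger$ denotes the pseudoinverse. Then $\bS\bz=\bP\g$. Since $(\bS^\dagger)^2\bP\preceq\frac{1+\mu}{\mu^2}(\I+\bS)^{-1}$, the first inequality in \eqref{eq:props} bounds the variance of each $\varepsilon_j$ by $(1+\mu)/\mu^2$. Hence
\begin{align}\label{eq:Zbound}
\E Z^2\le C\,\frac{1+\mu}{\mu^2}\log(2T),\qquad\|\p_\pm\|\le \frac{Zr}\sigma+\|\bP\g\| .
\end{align}
We claim that
\begin{align}\label{eq:kbound}
k\le C\Gamma\Big(\frac r\sigma\sqrt{\E Z^2}+\sqrt k\Big),
\end{align}
and we prove this separately with $\Gamma_1$ and with $\Gamma_H$ in place of $\Gamma$.

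For $\Gamma_1$, we have $\bP\g=(\p_+-\p_-)/2$, and so $\|\bP\g\|_1\le\Gamma_1(Zr/\sigma+\|\bP\g\|)$. Now take expectations. The claim follows from $\E\|\bP\g\|\le\sqrt k$ and
\[
\E\|\bP\g\|_1=\sqrt{2/\pi}\sum_i\sqrt{\bP_{ii}}\ge\sqrt{2/\pi}\,k .
\]

For $\Gamma_H$, we count the vertices of $\mG$. Write $\x^*$ as a convex combination of at most $d^*+1$ vertices of $\mF(\x^*)$, and let $\u$ be one of them. At most $(N+d^*)H$ coordinates in $\mI\setminus\mI(\u)$ are positive somewhere on $\mG$. A vertex of $\mG$ is positive on a set $S$ of at most $H$ of these. For fixed $S$, the face $\{\x\in\mP~|~\mI(\x)\subseteq\mI(\u)\cup S\}$ has dimension at most $H$, because $\u$ is a vertex. Its vertices are at mutual distance at least one and within distance $D$ of $\u$. By comparing volumes, there are at most $(2D+1)^H$ of them. Therefore
\[
|\mV\cap\mG|\le\big((N+d^*)H+1\big)^H(2D+1)^H .
\]
Let $W=\max_{\v,\v'\in\mV\cap\mG}\ip{\g,\v-\v'}$. The count and $H\le D^2$ give $(d^*+1)\E W^2\le C\Gamma_H^2$. Lemma \ref{lem:some} gives $|\ip{\g,\p_\pm}|\le\sqrt{d^*+1}\,W\|\p_\pm\|$, and so
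\[
\|\bP\g\|^2=\tfrac12\ip{\g,\p_+-\p_-}\le\sqrt{d^*+1}\,W\Big(\frac{Zr}\sigma+\|\bP\g\|\Big).
\]
Taking expectations and using Cauchy--Schwarz completes the proof of \eqref{eq:kbound}.

From \eqref{eq:Zbound} and \eqref{eq:kbound} we obtain
\begin{align}\label{eq:counting}
k(\mu)\le C\Gamma^2+C\Gamma\,\frac r\sigma\sqrt{\log(2T)}\cdot\frac{\sqrt{1+\mu}}{\mu}.
\end{align}
Next let $\mu_1$ be the largest eigenvalue of $\bS$, and let $\bz$ be a unit eigenvector for it. Then $|\varepsilon_j|\le\sqrt{1+\mu_1}$ by \eqref{eq:props}. Since $\|\a_j-\a_1\|\le\Delta D/\sigma\le2TD$, Eq.~\eqref{eq:perturb} gives $\mu_1\le2TD\sqrt{1+\mu_1}$. Hence $1+\mu_1\le2+4T^2D^2$. Finally, by \eqref{eq:props},
\[
R(\lambda)\le\log\det(\I+\bS)=\int_0^{\mu_1}\frac{k(\mu)}{1+\mu}\,d\mu .
\]
Use $k(\mu)\le T$ for $\mu\le1/100$, and \eqref{eq:counting} for larger $\mu$. The lemma follows because $\int_{1/100}^\infty\frac{d\mu}{\mu\sqrt{1+\mu}}$ is finite.
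\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $C_1$ be a large universal constant. We have $\kappa\Gamma_1^2\le K_1$ by \eqref{eq:Gamma1}, and both $D$ and $d^*+1$ are at most $\min\{K_1,K_H\}$. So if $C$ is large enough, the assumption on $T$ implies
\begin{align}\label{eq:Tcond}
T\ge C_1\kappa\Gamma^2\log(2TD).
\end{align}
This is the only property of $T$ that we use. In particular $T\ge10$.

We show by induction that $f(\bar\x)-f^*\le\rho$ at the start of each epoch. For the first epoch, smoothness, the choice of $\bar\x$ and convexity give, for $\x^*\in\mX^*$,
\[
f(\bar\x)\le f(\x_0)+\ip{\x^*-\x_0,\nabla f(\x_0)}+\beta D^2/2\le f^*+\beta D^2/2 .
\]
Now assume the bound at the start of an epoch. There are two cases.

Suppose first that $G_t\le\rho/2$ on the last iteration. Let $\x^*$ be the optimal point nearest to $\bar\x$. By \eqref{eq:sizes} we have $\sqrt{d^*+1}\,M\le\Gamma_H$. So Lemma \ref{lem:every} reaches $\x^*$ from the stored decomposition by moving a mass of at most
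\[
\min\big\{1,\Gamma\sqrt{2\rho/\alpha}\big\}\le\min\big\{1,\sqrt{2T\rho/\beta}\big\}=\Delta .
\]
Increase the $\delta_i$ until their sum is $\Delta$, and absorb the added mass into $\u$. This gives $\x^*=\c^*+\Delta\u$ with $\c^*\in\mC$ and $\u\in\mP$. The optimality of $\c$ implies $\ip{\c-\c^*,\nabla_t}\le0$. Hence
\[
f(\x_t)-f^*\le\ip{\x_t-\x^*,\nabla_t}\le G_t\le\rho/2 .
\]

Otherwise all $T$ iterations are executed, and $G_t>\rho/2$ on each. Since $(1-\Delta)\bar\x\in\mC$ and a single point has zero spread, $\Psi_1\le f(\bar\x)$. Lemma \ref{lem:progress} gives
\[
\Psi_T\le f^*+\rho-\frac{(T-1)\tau}{18}\le f^*+\frac{39}{40}\rho .
\]
Let $h=f(\x_T)-f^*$, and let $\lambda$ be the last weight vector. Apply Lemma \ref{lem:small} with $r\le\sqrt{2h/\alpha}$ and $\tau/\sigma=\sqrt{\beta\rho/(2T)}$. By \eqref{eq:Tcond}, if $C_1$ is large enough,
\[
\tau R(\lambda)\le\frac\rho{200}+\frac{C_0\rho}{2C_1}+C_0\sqrt{\frac{h\rho}{C_1}}\le\frac{\rho+h}{100}.
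\]
Thus $h=\Psi_T-f^*+\tau R(\lambda)\le0.985\rho+0.01h$, which gives $h\le\frac{199}{200}\rho$.

This completes the induction. After $\lceil200\Lambda\rceil$ epochs we have $\rho\le\epsilon$, and each epoch makes at most $T$ calls.
\end{proof}

\begin{remark}\label{rem:birkhoff}
Condition \eqref{eq:Tcond} can be much weaker than the assumption of the theorem. Suppose that $\mI=[n]$ and $\sum_i\x(i)$ is constant on $\mP$. For $\y\in\mF^*$, the negative part of $\x-\y$ carries half of its $\ell_1$ norm and is supported on $\mI(\y)$, a set of size at most $d^*+\rank\A$. Hence $\Gamma_1^2\le4(d^*+\rank\A)$. For the $k\times k$ doubly stochastic matrices, Algorithm \ref{alg:spread} therefore needs only $O((d^*+k)\kappa\log(k\kappa)\Lambda)$ calls, while the bound of \cite{garber2026} is $O((d^*+1)k\kappa\Lambda)$.
\end{remark}

\section{Lower Bound for Frank-Wolfe-type Methods}\label{sec:lower}
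We consider deterministic Frank-Wolfe-type methods that learn about $\mP$ only through an initial vertex and the oracle. A method may know $f$ completely, may know the parameters below, and may perform unlimited computation. As in \cite{garber2020}, the oracle may return any minimizing vertex.

\begin{theorem}\label{thm:lower}
Let $m,\beta,k,q$ be positive integers with $2\le k\le q^2$. For every method as above there is an instance of Problem \eqref{eq:prob}, with $n=m(\beta q^2k^2+k+1)$ and a $\beta$-smooth quadratic $f$ that is $\frac13$-strongly convex on $\mP$, such that
\[
d^*+1=m,\qquad H\le k+1,\qquad D^2\le10kq^2,\qquad D_1\le4kq,
\]
and every iterate formed within the first $m\beta q^2k^2/2-1$ oracle calls has error at least $1/(8mq^2k^2)$.
\end{theorem}

With $\kappa=3\beta$ we have $m\beta q^2k^2/2\ge(d^*+1)\kappa\max\{D_1^2,HD^2\}/96$. So both bounds in Theorem \ref{thm:main} are tight up to logarithms on these instances. By \cite[Theorem 2]{garber2026}, the decomposition-invariant method gets below the same error with $O(m\beta q^2k\log(m\beta qk))$ calls, also without knowing $\A$. It is faster by a factor of order $k/\log(m\beta qk)$. The example in the introduction is $m=\beta=1$ and $k=q^2$.

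As in \cite[Theorem 2]{garber2020}, the oracle will keep answering with a coordinate that the method has not seen. The difficulty is to retain quadratic growth once the slack of the sum of these coordinates is itself a coordinate. We scale that slack by $1/(qk)$. The normalization then calls for vertices at which the sum is about $qk$. Balancing constraints force these vertices to spread the sum over $k$ coordinates, which keeps the Euclidean diameter small.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $L=\beta q^2k^2$. There are $m$ blocks of nonnegative variables. Block $i$ consists of $\s_i\in\reals^k$, $\y_i\in\reals^L$ and $p_i\in\reals$. Each coordinate of $\y_i$ has a \emph{label} in $[k]$, to be chosen later. Let $Y_{il}$ be the sum of the coordinates of $\y_i$ with label $l$. Put $Y_i=\sum_lY_{il}$ and $t_i=\frac1k\sum_l\s_i(l)$. The polytope is defined by the equations
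\[
\sum_it_i=1,\qquad \s_i(l)=t_i+kY_{il}-Y_i,\qquad qk\,p_i=(qk+1)t_i-Y_i .
\]
The objective does not depend on the labels:
\[
f=\frac12\sum_i\Big(\big\|\s_i-\tfrac1m\mathbf 1\big\|^2+\beta\|\y_i\|^2\Big).
\]

\emph{The vertices.} A block with $t_i=0$ vanishes, and every feasible point is a convex combination, with weights $t_i$, of feasible points supported on one block. So a vertex is supported on one block $i$, with $t_i=1$. It has at most one positive coordinate of each label, since mass can be shifted both ways between two such coordinates. The vector $\z=(Y_{il})_{l\in[k]}$ lies in
\[
\mathcal Z=\big\{\z\ge0~\big|~\|\z\|_1\le qk+1,\ \ k\z(l)\ge\|\z\|_1-1\ \ \forall l\big\}.
\]
It must be a vertex of $\mathcal Z$, because a segment of $\mathcal Z$ centered at $\z$ lifts to $\mP$ by rescaling the coordinates of each label. The points of $\mathcal Z$ with $\|\z\|_1\le1$ form $\conv\{\mathbf 0,\e_1,\dots,\e_k\}$. Those with $\|\z\|_1\ge1$ form $[0,q]\mathbf 1+\conv\{\e_1,\dots,\e_k\}$. Every vertex of $\mP$ is therefore of one of three kinds:
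\[
\begin{array}{llll}
\text{central:}&\z=\mathbf 0,&\s_i=\mathbf 1,&p_i=1+1/(qk);\\
\text{light:}&\z=\e_l,&\s_i=k\e_l,&p_i=1;\\
\text{heavy:}&\z=q\mathbf 1+\e_l,&\s_i=k\e_l,&p_i=0 .
\end{array}
\]
Conversely, each coordinate of $\y_i$ gives a light vertex, since that point is determined by its support. So the normalization holds for every labeling. Each vertex is nonnegative and has at most $k+1$ nonzero entries. Its $\ell_1$ norm is at most $2kq$, and its squared Euclidean norm is at most $k^2+k(q+1)^2\le5kq^2$. This proves the bounds on $H$, $D_1$ and $D$.

\emph{The objective.} Clearly $f$ is $\beta$-smooth. For a difference of two feasible points, the last equation and Cauchy--Schwarz give
\[
p_i^2\le2\Big(1+\frac1{qk}\Big)^2\frac{\|\s_i\|^2}{k}+\frac{2L\|\y_i\|^2}{q^2k^2}
\le2\big(\|\s_i\|^2+\beta\|\y_i\|^2\big),
\]
where we used $k,q\ge2$. Hence $f$ is $\frac13$-strongly convex on $\mP$. Its minimum is zero, attained at the average of the $m$ central vertices. These vertices span the face on which all $\y_i$ vanish, so $d^*=m-1$.

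\emph{The oracle.} We assign labels while the method runs. Label one coordinate arbitrarily, and give its light vertex as the initial point. Call a block \emph{open} if it has an unlabeled coordinate. All vertices that we return will vanish on unlabeled coordinates.

Consider a query, which is the gradient at a convex combination of known vertices. Denote its $\s_i$ part by $\g_i$. Its $p_i$ part is zero. Its $\y_i$ part is nonnegative, and is zero on unlabeled coordinates. Every vertex in block $i$ has $\s_i\ge0$ and $\sum_l\s_i(l)=k$. So, whatever labels are assigned later, its cost is at least $k\min_l\g_i(l)$.

For an open block let $\phi_i=k\min_l\g_i(l)$. In any other block all vertices are already determined, and we let $\phi_i$ be their least cost. Choose $i$ with the smallest $\phi_i$. If block $i$ is not open, return its best vertex. If it is open, give one of its unlabeled coordinates a label in $\argmin_l\g_i(l)$ and return the corresponding light vertex, whose cost is exactly $\phi_i$. In both cases the answer is a minimizing vertex for every completion of the labeling. At the end, complete the labeling arbitrarily. The method is deterministic, so this is a valid run on the resulting instance.

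\emph{The error.} After at most $mL/2-1$ calls, at most $mL/2$ coordinates are labeled. So at least $m/2$ blocks are still open. In an open block all known vertices are light. Any convex combination of known vertices thus has $Y_i=t_i$ in such a block, and so $\|\y_i\|^2\ge t_i^2/L$. The contribution of the block to $f$ is at least
\[
\frac k2\Big(t_i-\frac1m\Big)^2+\frac{t_i^2}{2q^2k^2}
\ge\frac{(t_i-1/m)^2+t_i^2}{2q^2k^2}\ge\frac1{4m^2q^2k^2}.
\]
Summing over the open blocks completes the proof.
\end{proof}

\begin{remark}
The condition $k\le q^2$ means that Theorem \ref{thm:lower} covers prescribed bounds with $H=O(D)$, and correspondingly $D_1=O(D^{3/2})$. We do not know whether the factor $H$ is still necessary when $D\ll H\le D^2$. In terms of the Euclidean diameter alone, our results place the worst-case complexity of deterministic Frank-Wolfe-type methods between $(d^*+1)\kappa D^3$ and $(d^*+1)\kappa D^4$, up to logarithmic factors.
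\end{remark}

\begin{thebibliography}{99}
\bibitem{bashiri2017} M.~A. Bashiri and X. Zhang. Decomposition-invariant conditional gradient for general polytopes with line search. In \emph{Advances in Neural Information Processing Systems}, 2017.
\bibitem{chakrabarti2023} D. Chakrabarti, G. Farina, and C. Kroer. Efficient learning in polyhedral games via best response oracles. arXiv:2312.03696.
\bibitem{garber2020} D. Garber. Revisiting Frank-Wolfe for polytopes: strict complementarity and sparsity. In \emph{Advances in Neural Information Processing Systems}, 2020. arXiv:2006.00558.
\bibitem{garber2026} D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243.
\bibitem{garber2016hazan} D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM Journal on Optimization}, 26(3), 2016.
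\bibitem{garber2016meshi} D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In \emph{Advances in Neural Information Processing Systems}, 2016.
\bibitem{guelat1986} J. Gu\'elat and P. Marcotte. Some comments on Wolfe's `away step'. \emph{Mathematical Programming}, 35, 1986.
\bibitem{halbey2026} J. Halbey, K. Welzel, and S. Pokutta. Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
\bibitem{lacoste2015} S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In \emph{Advances in Neural Information Processing Systems}, 2015.
\bibitem{lewis1978} D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.
\bibitem{pena2019} J. Pe\~na and D. Rodr\'iguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. \emph{Mathematics of Operations Research}, 44(1), 2019.
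\bibitem{tarasov1988} S.~P. Tarasov, L.~G. Khachiyan, and I.~I. Erlikh. The method of inscribed ellipsoids. \emph{Soviet Mathematics Doklady}, 37, 1988.
\bibitem{vaidya1996} P.~M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Mathematical Programming}, 73, 1996.
\bibitem{wirth2024} E. Wirth, J. Pe\~na, and S. Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789.
\end{thebibliography}

\end{document}
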